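\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Bscr}{\mathcal{B}}
\newcommand{\Mscr}{\mathcal{M}}
\newcommand{\Oscr}{\mathcal{O}}
\newcommand{\Pscr}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator*{\minim}{minimize}

\begin{document}
\title{Strict saddle points that become minimizers\\ under regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct quadratically constrained problems with a strict saddle point at
which the Mangasarian--Fromovitz condition and strict complementarity hold, but
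which cannot be resolved by perturbation. Every sufficiently $C^2$-close problem
with independent active constraint gradients has local minimizers near the saddle
point, and their number grows exponentially with the dimension. The same holds for
the augmented Lagrangian and the logarithmic barrier function of every nearby
problem, for small parameters and bounded multiplier estimates. A second example
covers general differentiable penalty functions of the unperturbed constraints. In
a third, regularized SQP with unit steps converges to a strict saddle point from an
open set without meeting any negative curvature.
\end{abstract}

\section{Introduction}
This paper asks whether regularization, combined with directions of negative
curvature, is enough to exclude the saddle points of a degenerate nonlinear
program. Gill, Kungurtsev and Robinson \cite{GKR12} add such directions to the
regularized sequential quadratic programming (SQP) method of Gill and Robinson
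\cite{GR12}, \cite{GR13}. They obtain second-order optimality in the limit under
the Mangasarian--Fromovitz constraint qualification (MFCQ) and the weak constant
rank (WCR) condition. Regularization is intended for dependent constraint
gradients, whose rank need not be constant. One might therefore hope to remove the
rank assumption by a better choice of multiplier estimates, by another merit
function, or by a small perturbation that makes the problem nondegenerate.

The main result, Theorem~\ref{thm:main}, gives an obstruction. For each $n=98\ell$
with $\ell\ge6$, there is a problem with $n$ quadratic inequality constraints and a
strict saddle point $z^*$, satisfying MFCQ and strict complementarity, with the
following property. Given a ball around $z^*$, \emph{every} sufficiently
$C^2$-close problem whose active gradients are independent in the ball has at least
$2^{\ell}/n$ local minimizers there. So do the quadratic penalty and logarithmic
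barrier functions of every sufficiently close problem, degenerate or not, when
their parameter is small. These points are true local minimizers of the
subproblems, so no necessary condition of any order rejects them. The theorem
establishes their existence. It does not assert that a particular subproblem solver
will find them.

Section~\ref{s:saddle} defines strict saddle points and reviews earlier work.
Section~\ref{s:small} gives two small examples, one for the regularized SQP
iteration with unit steps and one for general differentiable merit functions.
Section~\ref{s:quad} constructs the quadratic problem and analyzes its affine
perturbations. Section~\ref{s:main} treats arbitrary perturbations and applies the
result to the primal-dual augmented Lagrangian.

\section{Strict saddle points}\label{s:saddle}
\subsection{The problem format}
Consider the problem of minimizing $f(z)$ subject to $c(z)\ge0$, with $f$ and $c$
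twice continuously differentiable. Let $J(z)$ be the Jacobian of $c$, and let
$H(z,y)$ be the Hessian of $f-y^Tc$ with respect to $z$. The format of
\cite{GKR12} is obtained by writing $c(z)-s=0$, $s\ge0$, and giving $z$ inactive
lower bounds. Throughout, $e$ is the vector of ones, $\circ$ is the componentwise
product, and $\Delta=\{y\ge0\mid e^Ty=1\}$.

\begin{definition}
A KKT point $z^*$ is a \emph{strict saddle point} if MFCQ holds at $z^*$, some
multiplier is positive on all the active constraints, and there is a vector $d$,
orthogonal to all the active gradients, such that $d^TH(z^*,y)d<0$ for every
multiplier $y$.
\end{definition}

All the examples below have $z=(x,t)$, with $t$ a scalar, and take the form
\begin{equation}\label{eq:format}
 \minim_{x,\,t}\ t\quad\text{subject to}\quad c(x,t)=te-g(x)\ge0,
 \qquad g(0)=0,\quad g'(0)=0.
\end{equation}
At $z^*=0$ every constraint is active and has the same gradient as the objective.
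Hence MFCQ holds and the multiplier set is $\Delta$. The origin is a strict saddle
point if some $d$ satisfies $d^T\nabla^2g_i(0)d<0$ for all $i$. In that case the
arc $(\alpha d,-\kappa\alpha^2)$ is feasible for some $\kappa>0$ and all small
$\alpha$, and the objective decreases quadratically along it.

\subsection{Relation to established convergence theory}
The WCR condition of Andreani, Mart\'{\i}nez and Schuverdt \cite{AMS07} requires
the gradients of the constraints active at $z^*$ to have constant rank near $z^*$.
Under MFCQ and WCR, the second-order methods of \cite{ABMS10}, \cite{GKR12} and
\cite{GKR17} provide a multiplier for which $H$ is positive semidefinite on the
null space of these gradients. This \emph{weak second-order condition} excludes
strict saddle points. Andreani, Haeser, Ramos and Silva \cite{AHRS17} identify the
weakest constraint qualification under which their sequential second-order
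condition implies the weak condition. When that qualification fails, their result
provides some objective and some offending sequence. The question here is whether
offending sequences can be ruled out by the choice of regularization. Recent work
on rank conditions appears in \cite{Dir26}.

Two kinds of counterexample are well known. Arutyunov \cite{Aru91} and Anitescu
\cite{Ani00} show that the weak condition can fail under MFCQ, but their points are
local minimizers, so convergence to them is harmless. Gould and Toint \cite{GT99}
show that barrier minimizers can converge to a point that is not a minimizer, but
that point lacks strict complementarity and satisfies the weak condition. Neither
kind is a strict saddle point.

The resolution of degeneracy by perturbation goes back to Charnes \cite{Cha52}.
Spingarn and Rockafellar \cite{SR79} show that, for smooth data, almost every
linear change of the objective and constant change of the constraints makes all
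local minimizers nondegenerate. The saddle-avoidance theory of Davis and
Drusvyatskiy \cite{DD22} also applies after a generic linear change of a
semialgebraic, weakly convex objective. Such results describe the perturbed
problem. If the active gradients at a strict saddle point are independent, then no
$C^2$-close problem has a local minimizer near it, because the multipliers and the
reduced Hessian vary continuously. Theorem~\ref{thm:main} shows that the opposite
extreme is possible under MFCQ.

\section{Regularization without the rank condition}\label{s:small}
\subsection{The regularized SQP step}
Consider the instance of \eqref{eq:format} with $x=(u,w)$ and constraints
\begin{equation}\label{eq:exA}
 c_\pm(u,w,t)=t-u^4+w^2\pm uw\ge0.
\end{equation}
The direction of $w$ shows that the origin is a strict saddle point. The rank of
$J$ is one at the origin and at most two nearby.

Suppose that both slacks are held at zero and the current $y$ is used as the
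multiplier estimate. The unit regularized SQP step is then the stabilized step of
Wright \cite{Wri98}. It replaces $(z,y)$ by $(z+p,y')$, where
\begin{equation}\label{eq:step}
 Hp+\nabla f-J^Ty'=0,\qquad c+Jp+\mu(y'-y)=0.
\end{equation}
Recall that \cite{GKR12} seeks negative curvature in the matrix
$H+\frac1\mu J^TJ$. If this matrix is positive definite and $y'>0$, there is none,
and \eqref{eq:step} gives a strict local solution of the regularized quadratic
subproblem. Let $r(z,y)=\norm{\nabla f-J^Ty}+\norm{\min(c,y)}$.

\begin{theorem}\label{thm:sqp}
For every $C>0$ there is a nonempty open set $\Oscr$ with the following property.
Let the iteration \eqref{eq:step} for \eqref{eq:exA} start in $\Oscr$ and use any
parameters $0<\mu_k\le Cr(z_k,y_k)$. Then at every iterate $y_k>0$ and
$H+\frac1{\mu_k}J^TJ$ is positive definite. Moreover, $z_k$ converges to the strict
saddle point $0$, and $y_k\to(\frac12,\frac12)$.
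\end{theorem}
\begin{proof}
Write $y_\pm=(a\pm v)/2$ and $y'_\pm=(a'\pm v')/2$. For $u>0$, introduce scaled
variables by
\[
 w=u^2\hat w,\quad v=u\hat v,\quad \mu=u^2\hat\mu,\quad
 p_u=uP,\quad p_w=u^2R,\quad v'=uV.
\]
For a small $\delta>0$, define $\Oscr$ by
\[
 0<u<\delta,\qquad 8|\hat w|+|\hat v|<\delta,\qquad |1-a|<\delta u^2,\qquad
 |t|<\delta u^2.
\]
On this set $y>0$ and $r=O(\delta u^2)$, so $\hat\mu=O(\delta)$. For any vector
$d$, with $\hat d=ud_u$,
\[
 d^T\Big(H+\frac1\mu J^TJ\Big)d
 =12a\hat d^2-2\hat v\hat dd_w-2ad_w^2+\frac2{\hat\mu}(\hat w\hat d+d_w)^2
 +\frac2\mu(d_t-4u^3d_u+2wd_w)^2.
\]
This is positive definite when $\delta$ is small.

The equations \eqref{eq:step} reduce to $a'=1$, the system
\begin{align*}
 12aP-\hat vR-\hat wV&=-4,\\
 \hat vP+2aR+V&=-2\hat w,\\
 \hat wP+R+\tfrac12\hat\mu(V-\hat v)&=-\hat w,
\end{align*}
and $t+p_t=u^4-w^2+4u^3p_u-2wp_w-\frac12\mu(1-a)$. The system is nonsingular at
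$(\hat w,\hat v,a,\hat\mu)=(0,0,1,0)$, so its solution is smooth nearby. It has
$P=-\frac13+O(\delta)$, and $R=V=0$ whenever $\hat w=\hat v=0$. Linearization gives
the new scaled variables as
\[
 \Big(\frac{\hat w+R}{(1+P)^2},\ \frac{V}{1+P}\Big)
 =\big(\tfrac34\hat w,\ \tfrac12\hat v-\hat w\big)
 +O\big(\delta(|\hat w|+|\hat v|)\big).
\]
Thus $8|\hat w|+|\hat v|$ is multiplied by at most $\frac78+O(\delta)$, while $u$
is multiplied by $\frac23+O(\delta)$. Also $t+p_t=O(u^4)=O(\delta^2u^2)$. For small
$\delta$ the new iterate therefore lies in $\Oscr$. It follows that $u_k\to0$, and
the definition of $\Oscr$ gives the stated limits.
\end{proof}

Mascarenhas \cite{Mas18} proved that the weak second-order condition holds at a
local minimizer if MFCQ holds and the rank rises by at most one.
Theorem~\ref{thm:sqp} shows that the corresponding statement for limits of
\eqref{eq:step} is false, even if the curvature test is passed at every iterate.

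\subsection{General merit functions}
The preceding example depends on the relation between $\mu_k$ and the residual. The
next one is independent of the parameter rule and of the form of the penalty. Call
a sequence of lower semicontinuous functions $\Psi_k:\R^3\to(-\infty,\infty]$ a
\emph{differentiable penalty sequence} if
\begin{enumerate}
\item $\Psi_k$ is differentiable wherever it is finite;
\item whenever $b_k\to b$, $\liminf\Psi_k(b_k)$ is nonnegative, and is $+\infty$
      unless $b\ge0$; and
\item $\Psi_k(b_k)\to0$ for some sequence $b_k\to0$.
\end{enumerate}
Neither convexity nor separability is required. Examples are the quadratic penalty,
the logarithmic barrier and the exponential penalty, with a separate vanishing
parameter and a vanishing shift for each constraint.

Let $x=(u,w)$, where $w$ is real and $u\in\mathbb{C}$ represents two real
variables. Let $\omega=\exp(2\pi\mathrm{i}/3)$ and
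$\chi=u^2(|u|^2+2\mathrm{i}w)$, and take the quartic constraints
\begin{equation}\label{eq:exB}
 c_j(u,w,t)=t+|u|^4+w^2-4\real(\omega^j\chi)\ge0,\qquad j=0,1,2.
\end{equation}
The use of rotated copies of one indefinite function follows \cite{Aru91} and
\cite{Ani00}. The direction of $w$ again shows that the origin is a strict saddle
point.

\begin{theorem}\label{thm:merit}
Let $\Psi_k$ be any differentiable penalty sequence, and let $c$ be given by
\eqref{eq:exB}. For all large $k$, the function $t+\Psi_k(c(z))$ has a local
minimizer $z_k$, and these can be chosen so that $z_k\to0$.
\end{theorem}
\begin{proof}
Put $s=t+|u|^4+w^2$. The map $(s,\chi)\mapsto c$ is a linear isomorphism onto
$\R^3$. Write its inverse as $(s(c),\chi(c))$, and let $v(c)=s(c)-|\chi(c)|$. If
$c\ge0$, then $s\ge4\max_j\real(\omega^j\chi)\ge2|\chi|$, so
$v(c)\ge s/2=e^Tc/6$.

Let $b_k$ minimize $v+\Psi_k$ on the closed unit ball. By properties 2 and 3, every
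limit point $b$ has $b\ge0$ and $v(b)\le0$. Hence $b_k\to0$, and for large $k$,
$b_k$ is an unconstrained local minimizer with finite value. The sum of $-|\chi|$
and a differentiable function has no local minimizer with $\chi=0$, so
$\chi(b_k)\ne0$. Choose $u_k\ne0$ with $u_k^2|u_k|^2=\chi(b_k)$, and let
$z_k=(u_k,0,v(b_k))$. Then $c(z_k)=b_k$ and $z_k\to0$.

In a neighborhood of $z_k$ we have $w^2\le2|u|^4$, and so
\[
 |\chi|^2-(|u|^4+w^2)^2=w^2(2|u|^4-w^2)\ge0.
\]
Thus $t\ge v(c(z))$ there, with equality at $z_k$. For $z$ near $z_k$ it follows
that $t+\Psi_k(c(z))\ge(v+\Psi_k)(b_k)$, which is the value at $z_k$.
\end{proof}

\section{A quadratically constrained problem}\label{s:quad}
Theorem~\ref{thm:merit} leaves open the possibility of changing the derivatives of
$f$ and $c$. The problem constructed next withstands such changes. It has many
steep-sided, almost level valleys that meet at the saddle point. Any perturbation
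that splits the degeneracy makes some of their floors slope away from the saddle
point, and a small quadratic term turns these floors upward again farther out.

\subsection{The problem and its merit functions}
Fix an integer $\ell\ge6$, and let $n=98\ell$ and $N=\lceil2^\ell/n\rceil$. Index
the components of $x\in\R^n$ by the vertices $i=(i_1,i_2)$ of the periodic grid
$\mathbb{Z}_7\times\mathbb{Z}_{14\ell}$. An edge has \emph{type 1} if it changes
$i_1$ by one, and \emph{type 2} if it changes $i_2$ by one. There are $n$ edges of
each type. Write $j\sim i$ for adjacency, and let $W$ be the adjacency matrix.
Define
\[
 G=\frac1nI+\epsilon W,\qquad q_i(x)=x_i^2-x^TGx.
\]
The problem is
\begin{equation}\label{eq:main}
 \minim_{x,\,t}\ t\quad\text{subject to}\quad
 c(x,t)=te-q(x)-\eta\norm{x}^2e\ge0.
\end{equation}
The constants satisfy $0<\epsilon<1/(4n)$ and $0<\eta<4\epsilon$, and are fixed in
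\eqref{eq:eps} and Lemma~\ref{lem:model}. Note that $\norm G<1$. Since
$q_i(e)+\eta\norm e^2=n(\eta-4\epsilon)<0$ for all $i$, the origin is a strict
saddle point. The valleys will lie along sign vectors, which are encoded by equal
squares as in the usual quadratic formulation of the maximum cut problem.

The merit functions have the form $f+\sum_i\psi_\mu(c_i)$. For $\mu>0$ there are
two choices of $\psi_\mu$, each with an associated convex function $\varphi$:
\[
\begin{array}{lll}
 \text{quadratic penalty:}&\psi_\mu(s)=\min(s,0)^2/(2\mu),&\varphi(y)=y^2/2;\\[3pt]
 \text{logarithmic barrier:}&\psi_\mu(s)=-\mu\log(s/\mu),&\varphi(y)=-\log y-1.
\end{array}
\]
The barrier is $+\infty$ for $s\le0$. In both cases let $\psi_0(s)$ be $0$ for
$s\ge0$ and $+\infty$ otherwise, so that $\mu=0$ represents the constrained problem
itself. The function $\psi_\mu(s)$ is lower semicontinuous and positively
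homogeneous in $(s,\mu)$. It is continuous wherever it is finite, except at
$(0,0)$.

For $\mu>0$ we have $\psi_\mu(s)=\sup_{y\ge0}\{-ys-\mu\varphi(y)\}$. Eliminating
$t$ gives, for $g\in\R^n$,
\begin{equation}\label{eq:dual}
 S_\mu(g):=\min_t\Big\{t+\sum_i\psi_\mu(t-g_i)\Big\}
 =\max_{y\in\Delta}\Big\{y^Tg-\mu\sum_i\varphi(y_i)\Big\}.
\end{equation}
Equality is attained by $y_i=-\psi_\mu'(t-g_i)$ at the minimizing $t$. For $\mu=0$,
\eqref{eq:dual} holds with the $\varphi$ term omitted. The function $S_\mu(g)$ is
continuous in $(g,\mu)$ for $\mu\ge0$, and it satisfies
$S_\mu(g+se)=S_\mu(g)+s$. Also $S_\mu(g)\le\max_ig_i$, because
$\sum_i\varphi(y_i)\ge0$ on $\Delta$.

\subsection{Sign vectors}
For $\sigma\in\{\pm1\}^n$, let $E_1(\sigma)$ and $E_2(\sigma)$ be the sums of
$\sigma_i\sigma_j$ over the edges of types 1 and 2. Define
\[
 \Sigma=\{\sigma\mid E_1(\sigma)+E_2(\sigma)=0\},\qquad
 h^\sigma=\sigma\circ W\sigma,\qquad y^\sigma=\frac1ne+\epsilon h^\sigma.
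\]
For $\sigma\in\Sigma$ we have $e^Th^\sigma=\sigma^TW\sigma=0$, and therefore
\begin{equation}\label{eq:null}
 q(\sigma)=0,\qquad y^\sigma>0,\qquad e^Ty^\sigma=1,\qquad
 G\sigma=\sigma\circ y^\sigma.
\end{equation}
The curvature associated with $y^\sigma$ is described by the quadratic form
\[
 K_\sigma(b)=\sum_{\text{edges }\{i,j\}}\sigma_i\sigma_j(b_i-b_j)^2.
\]
Indeed, $\diag(y^\sigma)-G=\epsilon(\diag(h^\sigma)-W)$, so for $\sigma\in\Sigma$,
\begin{equation}\label{eq:K}
 (y^\sigma)^Tq(\sigma\circ b)=\epsilon K_\sigma(b).
\end{equation}
Apply $\varphi'$ componentwise. Adding a multiple of $e$ to $b$ does not change
$K_\sigma(b)$, so
$K_\sigma(\varphi'(y^\sigma))=\epsilon^2\varphi''(1/n)^2K_\sigma(h^\sigma)
+O(\epsilon^3)$. Fix $\epsilon$ so small that, for both choices of $\varphi$ and
all $\sigma\in\Sigma$,
\begin{equation}\label{eq:eps}
 K_\sigma(h^\sigma)>0\quad\text{implies}\quad K_\sigma(\varphi'(y^\sigma))>0.
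\end{equation}

Say that $\sigma$ is \emph{balanced at $i$} if $\sum_{j\sim i}\sigma_j=0$. In that
case, reversing $\sigma_i$ preserves membership of $\Sigma$. The sign patterns with
zero sum on four vertices span the vectors with zero sum. Hence a linear form in
the four signs vanishes on all these patterns only if its coefficients are equal.

\begin{lemma}\label{lem:extend}
Any assignment of signs to a set $T$ of at most ten vertices has at least $2^\ell$
extensions in $\Sigma$.
\end{lemma}
\begin{proof}
The vector $\sigma^0_i=(-1)^{i_2}$ satisfies $W\sigma^0=0$. If its signs are
reversed on a set $X$, the result has $E_1+E_2=4(n_1-n_2)$, where $n_1$ and $n_2$
count the edges of each type inside $X$.

Start with the set $X\subseteq T$ on which the assignment differs from $\sigma^0$.
It contains at most 20 edges. Make $n_1=n_2$ by adding the endpoints of at most 20
edges of the deficient type. Choose each edge so that its endpoints are neither in
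nor adjacent to $T$ or the earlier edges. At no stage are more than 250 vertices
excluded, and these meet at most $500<n$ edges of a given type, so the choice is
possible. The vertices not excluded at the end contain at least $(n-250)/5\ge\ell$
that are pairwise nonadjacent. Any subset of these may be added to $X$.
\end{proof}

The next two lemmas show that $\Sigma$ detects every linear perturbation and every
constant perturbation, after a normalization.

\begin{lemma}\label{lem:linear}
If $L$ is a nonzero $n\times n$ matrix with zero diagonal, then
$(y^\sigma)^TL\sigma<0$ for at least $N$ vectors $\sigma\in\Sigma$.
\end{lemma}
\begin{proof}
The function
\[
 \Lambda(\sigma)=(y^\sigma)^TL\sigma
 =\frac1ne^TL\sigma+\epsilon\sum_{i,j,k}W_{ij}L_{ik}\sigma_i\sigma_j\sigma_k
\]
is odd, and $\Sigma=-\Sigma$. As $2^{\ell-1}\ge N$, it suffices to find $2^\ell$
vectors in $\Sigma$ at which $\Lambda\ne0$.

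Let $i$ and $k$ be distinct and nonadjacent. Regard $\Lambda$ as a multilinear
function of $\sigma_i$ and $\sigma_k$. The coefficient of $\sigma_i\sigma_k$ is
$\epsilon$ times
\[
 \sum_{j\sim i}\sigma_j(L_{ik}+L_{jk})+\sum_{j\sim k}\sigma_j(L_{ki}+L_{ji}).
\]
If $\sigma$ is balanced at $i$ and $k$, this expression equals
\begin{equation}\label{eq:R}
 \sum_{j\sim i}\sigma_jL_{jk}+\sum_{j\sim k}\sigma_jL_{ji}.
\end{equation}
Suppose that \eqref{eq:R} is nonzero for some such $i$, $k$ and some balanced
assignment to their neighbors. Apply Lemma~\ref{lem:extend}, with $T$ consisting of
$i$, $k$ and their neighbors. For each extension, all four choices of
$(\sigma_i,\sigma_k)$ give vectors in $\Sigma$, and $\Lambda$ is nonzero at one of
them. This gives the required $2^\ell$ vectors.

Suppose instead that \eqref{eq:R} vanishes for all balanced assignments. Fix $k$,
and let $D$ be the set of vertices at distance at least three from $k$. For
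$i\in D$, the neighborhoods of $i$ and $k$ are disjoint. Reversing the signs on one
of them shows that each sum in \eqref{eq:R} vanishes. Hence $L_{jk}$ has the same
value for all $j\sim i$.

The set $D$ contains the 7-cycle $\{i\mid i_2=k_2+7\ell\}$. Every vertex of $D$ is
joined to this cycle within $D$ by moving its second coordinate away from $k_2$.
Since the cycle is odd, any two vertices of $D$ are joined by a walk of even length
in $D$. It follows that $L_{jk}$ has a constant value $r_k$ on $D$. Each vertex at
distance two from $k$ has a neighbor in $D$ that itself has a neighbor in $D$. Thus
$L_{jk}=r_k$ whenever $j$ and $k$ are distinct and nonadjacent.

Put $\bar L_{jk}=L_{jk}-r_k$. If $i$ and $k$ are at distance two, then \eqref{eq:R}
is the sum of $\sigma_j(\bar L_{jk}+\bar L_{ji})$ over their one or two common
neighbors $j$. Any signs on these neighbors can be completed to an assignment
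balanced at both $i$ and $k$. Hence $\bar L_{jk}+\bar L_{ji}=0$ for any two
distinct neighbors $i$, $k$ of a vertex $j$. Taking three neighbors shows that
$\bar L_{jk}=0$.

We have proved that $L=er^T-\diag(r)$, where $r\ne0$. By \eqref{eq:null},
$\Lambda(\sigma)=r^T(I-G)\sigma$ on $\Sigma$. Choose $i$ with $[(I-G)r]_i\ne0$, and
apply Lemma~\ref{lem:extend} to an assignment on $i$ and its neighbors that is
balanced at $i$. For each extension, one of the two choices of $\sigma_i$ gives
$\Lambda\ne0$.
\end{proof}

\begin{lemma}\label{lem:constant}
Let $e^Tb=0$, $\mu\ge0$ and $(b,\mu)\ne0$. Then
$K_\sigma(b-\mu\varphi'(y^\sigma))>0$ for at least $N$ vectors $\sigma\in\Sigma$.
\end{lemma}
\begin{proof}
Let $\Gamma_1$ and $\Gamma_2$ be the sums of $(b_i-b_j)^2$ over the edges of each
type. The set $\Sigma$ is invariant under the $n$ translations of the grid. The
average of $K_\tau(b-\mu\varphi'(y^\tau))$ over the translates $\tau$ of a vector
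$\sigma\in\Sigma$ is
\begin{equation}\label{eq:average}
 \frac1nE_1(\sigma)(\Gamma_1-\Gamma_2)+\mu^2K_\sigma(\varphi'(y^\sigma)).
\end{equation}
To see this, keep $\sigma$ fixed and translate $b$ instead. The cross term vanishes
because the translates of $b$ have average zero, and the first term uses
$E_2=-E_1$.

We next construct, for each prescribed sign of $E_1$, a family of $2^\ell$ vectors
in $\Sigma$ with $K_\sigma(h^\sigma)>0$. Let $A$ and $B$ be cyclic sign sequences
of lengths $7$ and $14\ell$, each with an even number of minus signs. There is a
sign vector with $\sigma_i\sigma_{i+(1,0)}=A_{i_1}$ and
$\sigma_i\sigma_{i+(0,1)}=B_{i_2}$. It has
$h^\sigma_i=A_{i_1-1}+A_{i_1}+B_{i_2-1}+B_{i_2}$, and hence
\[
 E_1=14\ell\sum_jA_j,\qquad E_2=7\sum_jB_j,\qquad
 K_\sigma(h^\sigma)=14\ell\,\Theta(A)+7\,\Theta(B),
\]
where $\Theta(A)=\sum_jA_j(A_{j+1}-A_{j-1})^2$. Call a maximal run of equal signs
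\emph{long} if its length is at least two. Only the ends of long runs contribute to
$\Theta$. Each long positive run contributes $8$, and each long negative run
contributes $-8$.

To obtain $E_1>0$, let $A$ be five plus signs followed by two minus signs, and give
$B$ exactly $10\ell$ minus signs. To obtain $E_1<0$, let $A$ be three plus signs
followed by four minus signs, and give $B$ exactly $6\ell$ minus signs. In both
cases $E_1+E_2=0$ and $\Theta(A)=0$. Arrange $B$ as $\ell$ blocks, each either
$(-,+,-,+,+)$ or $(-,+,+,-,+)$, followed by the remaining minus signs and then the
remaining plus signs. All $2^\ell$ choices have $\Theta(B)=8\ell>0$.

Suppose that $\mu>0$ or $\Gamma_1\ne\Gamma_2$. By \eqref{eq:eps}, the average
\eqref{eq:average} is positive throughout one of these two families. Each member of
that family therefore has a translate with the required property. A vector is a
translate of at most $n$ members, so at least $2^\ell/n$ distinct vectors are
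obtained.

It remains to consider $\mu=0$ and $\Gamma_1=\Gamma_2$. Here \eqref{eq:average}
vanishes for every $\sigma\in\Sigma$, so it suffices to find $2^\ell$ vectors with
$K_\sigma(b)\ne0$. The numbers $|b_i-b_j|$ are not equal on all edges. If they
were, summing the differences around a 7-cycle would show that they are zero, and
then $b=0$. Hence they differ on the edges at some vertex $i$, and some assignment
balanced at $i$ has $\sum_{j\sim i}\sigma_j(b_i-b_j)^2\ne0$. For each extension
given by Lemma~\ref{lem:extend}, reversing $\sigma_i$ changes $K_\sigma(b)$, so one
of the two values is nonzero.
\end{proof}

\subsection{Affine perturbations}
For a triple $\pi=(L,b,\mu)$, define $\Phi_\pi(x)=S_\mu(q(x)+Lx+b)$. We first let
$\pi$ range over the compact set
\[
 \Pscr=\{(L,b,\mu)\mid L_{ii}=0\text{ for all }i,\ \ e^Tb=0,\ \ \mu\ge0,\ \
 \norm L^2+\norm b+\mu=1\}.
\]
Fix $\sigma\in\Sigma$, write $y=y^\sigma$, and let $\Pi$ be the orthogonal
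projector onto $e^\perp$. By \eqref{eq:null},
\begin{equation}\label{eq:expand}
 q(\alpha\sigma+v)=\alpha J_\sigma v+q(v),\qquad
 J_\sigma v=2(I-ey^T)(\sigma\circ v).
\end{equation}
Here $y^TJ_\sigma=0$, and $\Pi J_\sigma v=2\sigma\circ v$ for $v\perp\sigma$.
Consequently, for any $\beta\in\R^n$, there is exactly one $v\perp\sigma$ for which
$J_\sigma v+\beta$ is a multiple of $e$, namely
\begin{equation}\label{eq:solve}
 v(\beta)=-\tfrac12\sigma\circ\Pi\beta,\qquad\text{with}\quad
 J_\sigma v(\beta)+\beta=(y^T\beta)e.
\end{equation}

Choose $\rho>0$ smaller than every component of every $y^\sigma$. Restricting the
maximum in \eqref{eq:dual} to points within distance $\rho$ of $y$ gives
$S_\mu(g)\ge y^Tg+\rho\norm{\Pi g}-O(\mu)$. For $g=q(\alpha\sigma+v)$ with
$v\perp\sigma$ and $\alpha>0$, the first two terms are at least
$2\rho\alpha\norm v-O(\norm v^2)$. Hence there are constants $\theta\in(0,1)$ and
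$C$, independent of $\pi\in\Pscr$ and $\sigma\in\Sigma$, such that
\begin{equation}\label{eq:walls}
 \Phi_\pi(\alpha\sigma+v)\ge\rho\alpha\norm v-C(\norm L\alpha+1),\qquad
 \Phi_\pi(\alpha\sigma)\le C(\norm L\alpha+1)
\end{equation}
on each cross-section
\[
 X_\alpha=\{\alpha\sigma+v\mid v\perp\sigma,\ \norm v\le\theta\alpha\},\qquad
 \alpha>0.
\]
Fix $\alpha_0>0$ so that $\rho\theta\alpha^2>2C(\alpha+1)$ for all
$\alpha\ge\alpha_0$. The height of the valley floor is
$F(\alpha)=\min_{X_\alpha}\Phi_\pi$.

\begin{lemma}\label{lem:floor}
For each $\pi\in\Pscr$, there are at least $N$ vectors $\sigma\in\Sigma$ for which
$F(\alpha_2)<F(\alpha_1)$ for some $\alpha_2>\alpha_1\ge\alpha_0$.
\end{lemma}
\begin{proof}
If $L\ne0$, take $\sigma$ from Lemma~\ref{lem:linear}. For large $\alpha$, the
point $x=\alpha\sigma+v(L\sigma)$ lies in $X_\alpha$. By \eqref{eq:expand} and
\eqref{eq:solve}, $q(x)+Lx+b=\alpha(y^TL\sigma)e+O(1)$. Thus
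$F(\alpha)\to-\infty$.

If $L=0$, take $\sigma$ from Lemma~\ref{lem:constant}, and put
\[
 \beta=b-\mu\varphi'(y),\qquad F_\infty=y^Tb-\mu\sum_i\varphi(y_i).
\]
Using $y$ in \eqref{eq:dual} gives $S_\mu(J_\sigma\xi+b)\ge F_\infty$ for all
$\xi\perp\sigma$. The maximization in \eqref{eq:dual} is concave and $y>0$, so
equality holds exactly when $J_\sigma\xi+\beta$ is a multiple of $e$, that is, when
$\xi=v(\beta)$. Evaluating $\Phi_\pi$ at $\alpha\sigma+v(\beta)/\alpha$ therefore
shows that $\limsup_{\alpha\to\infty}F(\alpha)\le F_\infty$.

It now suffices to show that $F(\alpha)>F_\infty$ for all large $\alpha$. Suppose,
to the contrary, that $\alpha_k\to\infty$ and that
$x_k=\alpha_k\sigma+\xi_k/\alpha_k\in X_{\alpha_k}$ has
$\Phi_\pi(x_k)\le F_\infty$. The vectors $\xi_k$ are bounded by \eqref{eq:walls}.
Every limit point $\xi$ satisfies $S_\mu(J_\sigma\xi+b)\le F_\infty$, so
$\xi_k\to v(\beta)$. Using $y$ in \eqref{eq:dual} once more, together with
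\eqref{eq:K}, gives
\[
 0\ge\alpha_k^2\big(\Phi_\pi(x_k)-F_\infty\big)\ge y^Tq(\xi_k)
 \longrightarrow\frac\epsilon4K_\sigma(\beta)>0,
\]
which is a contradiction.
\end{proof}

A \emph{well} of a lower semicontinuous function $M$ is a bounded open set $\Omega$
with $\inf_\Omega M<\inf_{\partial\Omega}M$. Every well contains a local minimizer.
For arbitrary $L$, $b$ and $\mu\ge0$, let
\begin{equation}\label{eq:model}
 \hat c(x,t)=c(x,t)-Lx-b,\qquad
 \widehat M(x,t)=t+\sum_i\psi_\mu(\hat c_i(x,t)),
\end{equation}
with $c$ as in \eqref{eq:main}.

\begin{lemma}\label{lem:model}
There is an $\eta\in(0,4\epsilon)$ such that, for both choices of $\psi$ and all
$(L,b,\mu)$ with $\mu\ge0$, the function $\widehat M$ has $N$ disjoint wells,
unless $\mu=0$ and $\hat c$ and $\partial_x\hat c$ vanish at a common point.
\end{lemma}
\begin{proof}
First consider $\pi\in\Pscr$. Let
$\Phi(x)=\min_t\widehat M(x,t)=\Phi_\pi(x)+\eta\norm x^2$. For a given element of
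$\Pscr$, Lemma~\ref{lem:floor} provides $N$ triples $(\sigma,\alpha_1,\alpha_2)$
for which
\begin{equation}\label{eq:drop}
 \min_{X_{\alpha_2}}\Phi<\min_{X_{\alpha_1}}\Phi
\end{equation}
when $\eta=0$. By continuity, the same triples satisfy \eqref{eq:drop} for all
nearby $\pi$ and all sufficiently small $\eta$. Since $\Pscr$ is compact, there is
a single $\eta\in(0,4\epsilon)$ for which every $\pi\in\Pscr$ has $N$ such triples,
with distinct $\sigma$, for either choice of $\psi$. Fix this $\eta$.

For one such triple, minimize $\Phi$ over the union of the sets $X_\alpha$ with
$\alpha_1\le\alpha\le\alpha_3$, where $\alpha_3>\alpha_2$ is large. No minimizer
lies in $X_{\alpha_1}$, by \eqref{eq:drop}. None lies in $X_{\alpha_3}$, because
$\Phi\ge\eta n\alpha_3^2-C(\alpha_3+1)$ there. None has $\norm v=\theta\alpha$,
because \eqref{eq:walls} and the choice of $\alpha_0$ give
$\Phi(\alpha\sigma)<\Phi(\alpha\sigma+v)$ at such a point. The interior $\Omega$ of
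this union is therefore a well of $\Phi$. As $\theta<1$, it lies in the open
orthant with signs $\sigma$, so the $N$ wells are disjoint. Moreover,
$\widehat M\to\infty$ as $|t|\to\infty$, uniformly for bounded $x$. Hence
$\Omega\times(-T,T)$ is a well of $\widehat M$ for large $T$.

Now let $(L,b,\mu)$ be arbitrary. Replacing $x$ by $x+a$ preserves the form
\eqref{eq:model} and adds $2((1+\eta)I-G)a$ to the diagonal of $L$. Since
$\norm G<1$, this diagonal can be made zero. A translation of $t$ then gives
$e^Tb=0$. If the resulting triple is zero, we are in the excepted case. Otherwise,
put $r^2=\norm L^2+\norm b+\mu$. Replacing $(x,t)$ by $(rx,r^2t)$ and dividing
$\widehat M$ by $r^2$ changes the triple to $(L/r,b/r^2,\mu/r^2)\in\Pscr$. All
these operations preserve wells.
\end{proof}

\section{Local minimizers near a strict saddle point}\label{s:main}
\subsection{Arbitrary perturbations}
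\begin{theorem}\label{thm:main}
Let $\ell\ge6$ be an integer, $n=98\ell$ and $N=\lceil2^\ell/n\rceil$. There are
positive constants $\epsilon$ and $\eta$ for which the origin is a strict saddle
point of \eqref{eq:main} and the following holds. For every closed ball $\Bscr$ of
positive radius about the origin, there is a $\delta>0$ such that any $C^2$
functions $(\tilde f,\tilde c)$ within $\delta$ of the data of \eqref{eq:main} in
$C^2(\Bscr)$ have both of these properties.
\begin{enumerate}
\item For every $\mu\in(0,\delta]$, the quadratic penalty function and the
logarithmic barrier function $\tilde f+\sum_i\psi_\mu(\tilde c_i)$ each have at
least $N$ local minimizers in the interior of $\Bscr$.
\item The problem of minimizing $\tilde f$ subject to $\tilde c\ge0$ has at least
$N$ local minimizers in the interior of $\Bscr$, unless there is a point of $\Bscr$
at which all $n$ constraints are active and all their gradients are multiples of
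$\nabla\tilde f$. In particular, these minimizers exist if the active gradients are
linearly independent at every feasible point of $\Bscr$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\epsilon$ and $\eta$ from \eqref{eq:eps} and Lemma~\ref{lem:model}. The two
parts are proved together, with $\mu=0$ representing the second. Suppose that the
result is false. Then, for one choice of $\psi$, there are $(f_k,c_k)\to(t,c)$ in
$C^2(\Bscr)$ and $\mu_k\to0$ such that $f_k+\sum_i\psi_{\mu_k}([c_k]_i)$ has fewer
than $N$ interior local minimizers. If $\mu_k=0$, the exceptional point of part 2
does not exist.

The maps $(x,t)\mapsto(x,f_k(x,t))$ converge to the identity in $C^2$. For large
$k$ they may be used as changes of variables. We may therefore assume that $f_k=t$
and that $c_k\to c$ in $C^2(\Bscr')$, where $\Bscr'$ is a smaller closed ball about
the origin. In these variables, an exceptional point is a zero of
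\[
 \gamma_k(z)=\norm{c_k(z)}+\norm{\partial_xc_k(z)}^2.
\]
Let $z_k$ minimize $\gamma_k$ on $\Bscr'$, and put $r_k^2=\gamma_k(z_k)+\mu_k$.
Then $r_k>0$, and $r_k\to0$ because $\gamma_k(0)\to0$. The diagonal of
$\partial_xc$ is $-2((1+\eta)I-G)x$, so $c$ and $\partial_xc$ vanish together only
at the origin. It follows that $z_k\to0$.

Define the rescaled data
\[
 \hat c_k(x,t)=r_k^{-2}c_k\big(z_k+(r_kx,r_k^2t)\big),\qquad
 \hat\mu_k=\mu_k/r_k^2.
\]
By the choice of $z_k$ and $r_k$,
\begin{equation}\label{eq:normal}
 \norm{\hat c_k}+\norm{\partial_x\hat c_k}^2+\hat\mu_k\ge1,
\end{equation}
with equality at the origin. Uniformly on bounded sets, $\partial_t\hat c_k\to e$,
$\partial^2_{xx}\hat c_k$ tends to the constant $\partial^2_{xx}c$, and the other
second derivatives tend to zero. Thus, along a subsequence, $\hat\mu_k\to\mu$ and
$\hat c_k$ converges in $C^2$ on bounded sets to a function $\hat c$ of the form
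\eqref{eq:model}. Inequality \eqref{eq:normal} holds everywhere in the limit, which
rules out the excepted case of Lemma~\ref{lem:model}. Hence the limiting function
$\widehat M$ has $N$ disjoint wells.

Let $\Omega$ be one of them, and let
$\widehat M_k=t+\sum_i\psi_{\hat\mu_k}([\hat c_k]_i)$. Choose $\bar z\in\Omega$
with $\widehat M(\bar z)<\inf_{\partial\Omega}\widehat M$. If $\mu=0$, increase the
$t$-component of $\bar z$ slightly so that $\hat c(\bar z)>0$. The continuity
properties of $\psi$ and the compactness of $\partial\Omega$ give
\[
 \lim_k\widehat M_k(\bar z)=\widehat M(\bar z)
 <\inf_{\partial\Omega}\widehat M
 \le\liminf_k\,\inf_{\partial\Omega}\widehat M_k.
\]
So $\Omega$ is a well of $\widehat M_k$ for large $k$. Up to an additive constant,
$r_k^2\widehat M_k$ is the original merit function in the rescaled variables. That
function therefore has $N$ distinct local minimizers within $O(r_k)$ of $z_k$. They
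are interior to $\Bscr$ for large $k$, which is a contradiction.
\end{proof}

Some exception in part 2 is unavoidable in this argument, since the unperturbed
problem has no scale at which to look for wells. The exception is narrow. For
example, it never applies when the constraints are unchanged and the objective is
$t+a^Tx$ with $a\ne0$, because the constraint gradients are all parallel only at
$x=0$. Thus every small nonzero linear perturbation of the weakly convex function
$\max_iq_i(x)+\eta\norm x^2$ has local minimizers near its saddle point.

For unperturbed data, homogeneity shows that the minimizers in part 1 lie on curves
$(\sqrt\mu\,\bar x,\mu\bar t\,)$ of local minimizers. In particular,
\eqref{eq:main} has at least $N$ barrier trajectories that end at a strict saddle
point.

\subsection{The primal-dual augmented Lagrangian}
For the constraints $c(z)-s=0$, $s\ge0$, the merit function of \cite{GR12} and
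\cite{GKR12} is
\[
 \Mscr^\nu=f-(c-s)^Ty^E+\frac1{2\mu}\norm{c-s}^2
 +\frac\nu{2\mu}\norm{c-s+\mu(y-y^E)}^2,\qquad\nu>0.
\]
The M-iterates of \cite{GKR12} are identified by a test of the projected gradient
of $\Mscr^\nu$ and of its curvature in the free variables. The last result shows
that no choice of tolerances in this test excludes the saddle point, whatever
bounded multiplier estimates and vanishing perturbations are used.

\begin{corollary}
Let $(f_k,c_k)$ converge to the data of \eqref{eq:main} in $C^2$ on a ball about
the origin, with $\epsilon$ and $\eta$ as in Theorem~\ref{thm:main}. Let $\mu_k>0$
and $y_k^E$ be any sequences with $\mu_k\to0$ and $\mu_ky_k^E\to0$. For all large
$k$, the associated function $\Mscr^\nu$ has a local minimizer $(z_k,s_k,y_k)$
subject to $s\ge0$, such that $(z_k,s_k)\to0$ and the distance from $y_k$ to
$\Delta$ tends to zero. At each of these points the projected gradient is zero, and
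there is no direction of negative curvature in the free variables.
\end{corollary}
\begin{proof}
For fixed $z$, the function $\Mscr^\nu$ is minimized over $s\ge0$ and $y$ by
\[
 s=\max(c_k-\mu_ky_k^E,0),\qquad y=\max(y_k^E-c_k/\mu_k,0).
\]
Up to a constant, the minimum is the quadratic penalty function of the data
$(f_k,c_k-\mu_ky_k^E)$. Apply part 1 of Theorem~\ref{thm:main} to a sequence of
shrinking balls. This gives local minimizers $z_k\to0$ of the penalty functions,
and hence local minimizers $(z_k,s_k,y_k)$ of $\Mscr^\nu$ with $s_k\to0$ and
$y_k\ge0$. Stationarity in $t$ gives $\partial_tf_k=y_k^T\partial_tc_k$. Since
$\partial_tf_k\to1$ and $\partial_tc_k\to e$, it follows that $e^Ty_k\to1$. The
remaining assertions are the first- and second-order necessary conditions for a
bound-constrained local minimizer.
\end{proof}

These results do not prevent a method from leaving the saddle point by other means,
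for example by minimizing a quadratic model of every constraint. They show that
local optimality of the regularized or perturbed subproblems cannot guarantee that
it will. The smallest instance of Theorem~\ref{thm:main} has 588 constraints, and
$\eta$ is obtained by compactness. The least rank deficiency for which the
conclusion of part 2 can hold is not determined here.

\end{document}
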